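# Meeting a Deadline for One Flow on a Wireless Line Is PSPACE-Complete Under Two-Hop Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the simplest setting in the deadline scheduling model of Jones and Modiano: one constant-rate flow on a line of $n$ links with given slice widths, under $\phi$-hop interference. They give optimal policies for equal widths, and for bottleneck widths under total interference. We show that exact results of this kind cannot be extended to an efficient general solution unless P = PSPACE. For every fixed $\phi\ge2$, deciding whether the flow can meet a given deadline is PSPACE-complete. The hard instances run at the throughput-optimal rate, have bottleneck widths, and use only polynomially bounded numbers. For every fixed $\epsilon>0$, it is also PSPACE-hard to approximate the minimum deadline within a factor $1+n^{-\epsilon}$. Finally, we construct routes on which every cyclic policy within this factor has period $2^{n^{\Omega(1)}}$, although a period of at most $n^\epsilon$ supports the same rate.

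## I. Introduction

A wireless network that promises hard deadlines must first decide which promises it can keep. One expects this to be difficult when many flows compete on a general conflict graph. A single flow on a line looks much easier. All traffic moves in one direction, each link conflicts with only a few neighbors, and there is one deadline to meet.

Several positive results support this view. Tassiulas and Ephremides [3] showed that prioritizing links near the destination minimizes delay in a tandem with unit capacities and primary interference. Djukic and Valaee [4] optimize the transmission order within a frame in polynomial time on trees. In a model with unequal slice widths, Jones and Modiano [1] find the maximum rate of a solitary flow in closed form. They show that ordered round-robin is optimal for equal widths, and that a greedy rule minimizes the deadline for bottleneck widths under total interference.

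For the remaining cases, [1] and its conference version [2, Thm. 4] argue that the complexity is exponential in the route length. Their argument concerns the size of the state space and the running time of a particular algorithm. It does not exclude a better algorithm or a short description of the optimum. We know of no hardness reduction for the solitary flow.

Known hardness results for this model use many flows. Under total interference, single-hop flows with separate deadlines form an instance of pinwheel scheduling, a connection developed in [1], [5]. Kleinberg and Mishra [6] proved that pinwheel scheduling is NP-hard, and Fotakis et al. [7] recently proved it PSPACE-complete when deadlines are written in binary. Ho and Ouaknine [8] had earlier proved PSPACE-completeness for a version with travel times.

The work closest to ours is [7], and we share its overall plan. That plan is to reduce Orlin's periodic satisfiability problem [9] to a problem with an explicit calendar, and then force the schedule to generate the calendar itself. Their instances have one deadline per task, conflicts between all pairs of tasks, and exponentially large numbers. Ours have one deadline, a conflict graph of bounded bandwidth, and small numbers. The whole computation must therefore be encoded in the sequence of slice widths. Our contributions are as follows.

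- In Section III, we introduce routes on which repeating a group of links converts irregular activation times into end-to-end delay.
- In Section IV, we prove that the solitary flow problem is PSPACE-complete for every fixed $\phi\ge2$. Hardness holds at the throughput-optimal rate with bottleneck widths, and with a gap of $1+n^{-\epsilon}$.
- In Section V, we show under the same conditions, and with no complexity assumption, that cyclic policies within this factor can require period $2^{n^{\Omega(1)}}$.

## II. Preliminaries

### A. System Model

We use the solitary flow model of [1, Sec. III]. The route has links $1,\dots,n$ with positive rational slice widths $w_1,\dots,w_n$. Distinct links $i$ and $j$ cannot be active in the same slot if $|i-j|\le\phi$. We write $p=\phi+1$.

We normalize the arrival rate to one, so one unit of fluid traffic joins the first queue at the start of each slot $t\ge0$. The network is initially empty. Let $Q_j(t)$ be the size of queue $j$ after this arrival. An active link serves $\min\{w_j,Q_j(t)\}$ units in first-come-first-served order, and these are available to the next link in slot $t+1$.

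A policy is any sequence of feasible activation sets. It is *cyclic* if the sequence is periodic. As in [1, Cor. 2], a policy meets an integer deadline $\tau$ if and only if $\sum_jQ_j(t)\le\tau$ for all $t$. Let $\tau_{\min}$ be the smallest deadline that some policy meets.

Link $j$ must be active in at least a fraction $\mu_j=1/w_j$ of the slots, and we call $\mu_j$ its *rate*. The widths are *bottleneck widths* if none can be reduced while still supporting the flow.

### B. Policy Structure

Define the *lag* $x_j(t)$ as $t$ minus the traffic served by link $j$ before slot $t$. Then $Q_j=x_j-x_{j-1}$ for $j\ge2$. In one slot, $x_j$ increases by one if link $j$ is idle, and changes by an amount in $[1-w_j,1]$ if it is active. Causality and the deadline require

$$x_1(t)\ge0,\qquad x_{j+1}(t+1)\ge x_j(t)+1,\qquad x_n(t)\le\tau-1. \tag{1}$$

In particular, $x_j(t)$ is nondecreasing in $j$. A *steady state* with deadline $\tau$ consists of feasible activations and lags obeying these rules, all periodic and defined for every $t\in\mathbb Z$.

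> **Lemma 1.** Some policy meets deadline $\tau$ if and only if there is a steady state with deadline $\tau$. A cyclic policy meets $\tau$ if and only if its activations belong to such a steady state. Deciding whether $\tau_{\min}\le\tau$ is in PSPACE.

*Proof.* See Appendix A. ∎

We need two measures of the regularity of a nonempty periodic set $Y=\{\dots<t_0<t_1<\dots\}\subseteq\mathbb Z$. Its *spacing* $w$ is the reciprocal of its density. Its *jitter* and *discrepancy* are

$$J(Y)=\max_k(t_k-kw)-\min_k(t_k-kw),\qquad \operatorname{disc}(Y)=\max_U\Big||Y\cap U|-\frac{|U|}{w}\Big|,$$

where $U$ ranges over intervals of slots. Discrepancy is subadditive under disjoint unions and under removal of a subset.

Suppose a link of width $w$ serves a full slice in exactly the slots of $Y$. Its lag is largest just before some activation and smallest just after one. Hence

$$\sigma\triangleq\max_tx(t)-\min_tx(t)+1=w+J(Y)=w\operatorname{disc}(Y)+1. \tag{2}$$

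## III. Block Routes

We now describe routes on which every steady state has a simple form.

> **Definition 1.** A *block route* is a concatenation of blocks of $p\ge3$ links whose rates sum to one. In each block, the first two links have rates $a$ and $y$, links $4,\dots,p$ have rate $1/(2p)$, and the third link takes the remainder. Both $a$ and $a+y$ are nonincreasing along the route.

We divide a block route into *stages*, each a run of identical blocks. The *intake* of a stage is the decrease in $a$ from the previous stage.

> **Lemma 2.** In a steady state of a block route, every activation serves a full slice, link $j$ is active on a set of density $\mu_j$, and the sets of each block partition $\mathbb Z$. All blocks of a stage use the same sets. If $A_s$ and $Y_s$ are the sets of the first two links in stage $s$, then
> $$A_s\subseteq A_{s-1},\qquad A_s\cup Y_s\subseteq A_{s-1}\cup Y_{s-1}. \tag{3}$$

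*Proof.* Each link serves one unit per slot on average, so its activations have density at least $\mu_j$. The links of a block conflict pairwise and their rates sum to one. All these bounds are therefore equalities, which gives the first sentence.

Suppose the $i$-th link of one block and the $i'$-th link of the next are active together. Their distance is $p+i'-i$, so $i'\ge i$. Thus the union of the first $i$ sets of a block can only shrink along the route. Nested periodic sets of equal density are equal, which completes the proof. ∎

We will use three consequences of (3).

- If the intake is zero, then $Y_s\subseteq Y_{s-1}$.
- If the intake equals the increase in $y$, then $Y_s=Y_{s-1}\cup(A_{s-1}\setminus A_s)$.
- The stages in which a given slot belongs to $Y_s$ are consecutive. Once the second link gives up a slot, it never regains it.

> **Lemma 3.** If links $j$ and $j+p$ belong to the same stage, then in any steady state $x_{j+p}(t)-x_j(t)$ is a constant $c\ge\sigma_j$.

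*Proof.* The two links serve the same amounts in the same slots, so the difference is constant. Exactly one of links $j,\dots,j+p-1$ is active in each slot, and their rates sum to one. The weighted average $W=\sum_{k=j}^{j+p-1}\mu_kx_k(t)$ is therefore constant. By (1),

$$x_j(t)\le W\le x_{j+p-1}(t)\le x_{j+p}(t+1)-1=x_j(t+1)+c-1.$$

So $x_j$ stays in $[W-c+1,W]$, and (2) gives the result. ∎

For example, the sets $\{\dots,0,3,6,9,\dots\}$ and $\{\dots,0,2,6,8,\dots\}$ both have spacing 3, but their jitters are 0 and 1. Across a stage of $k+1$ blocks, Lemma 3 forces at least $3k$ slots of delay for the first set and $4k$ for the second. The length of a stage thus sets a price on its jitter. The next lemma gives a matching way to bound the deadline from above.

> **Lemma 4.** Give each stage a periodic partition of $\mathbb Z$ with the prescribed densities. Suppose that (3) holds and that links $4,\dots,p$ keep the same sets throughout. Then the resulting cyclic policy meets deadline $\lceil\sum_j\sigma_j\rceil$. If the set of link $j+1$ is that of link $j$ delayed by one slot, then $\sigma_{j+1}$ may be replaced by 1.

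*Proof.* The index of the active link never decreases from one block to the next, so the activations are feasible. Full service determines each lag up to an additive constant. Choose the constants so that $\min x_1=0$ and $\min x_{j+1}=\max x_j+1$. In the special case, take $x_{j+1}(t+1)=x_j(t)+1$ instead. Then (1) holds with the stated deadline, and Lemma 1 applies. ∎

Suppose all rates are multiples of $1/K$. In the *frame policy*, every block activates its links in order, for $K\mu_j$ consecutive slots each, and repeats. Here $\sigma_j=K(1-\mu_j)+1\le K$, so this policy meets deadline $nK$. Since every block is saturated, no larger arrival rate can be supported and no width can be reduced. Every block route therefore has bottleneck widths and runs at its throughput-optimal rate.

## IV. Solitary Flow Hardness

> **Theorem 1.** Fix $\phi\ge2$. Deciding whether $\tau_{\min}\le\tau$ for a solitary flow is PSPACE-complete. Moreover, for every fixed $\epsilon>0$, it is PSPACE-hard to distinguish
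> $$\tau_{\min}\le\tau\qquad\text{from}\qquad\tau_{\min}>(1+n^{-\epsilon})\tau.$$
> This holds at the throughput-optimal rate, with bottleneck widths whose reciprocals are all multiples of $1/K$ for an integer $K\le n^\epsilon$.

The proof occupies the rest of this section.

### A. Rosters

An instance of *periodic satisfiability* is a CNF formula $\Psi(u,u')$ on two copies of a vector of Boolean variables. It asks for a sequence $(u_t)_{t\in\mathbb Z}$ with $\Psi(u_t,u_{t+1})$ true for every $t$. This problem is PSPACE-complete [9]. If a satisfying sequence exists, then a periodic one does. We first put the problem in a form suited to a line.

> **Definition 2.** A *roster instance* has rows $1,\dots,r$. Row $j$ divides the integers, called days, into ten-day *weeks* $\{10k+5j,\dots,10k+5j+9\}$. It has a set $\mathcal D_j$ of allowed days with period $N$, given as $N$ bits, where $10\mid N$. Each row has two consecutive weeks whose only allowed days are the first day of the earlier week and the last day of the later one.
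>
> A *roster* chooses one allowed day in every week of every row, so that adjacent rows never choose the same day.

> **Lemma 5.** From $\Psi$ one can construct in polynomial time a roster instance with the following properties. If $\Psi$ has a satisfying sequence, there is a periodic roster. Conversely, a roster invariant under a shift of $kN$ days yields a satisfying sequence invariant under a shift of $2k$.

*Proof.* See Appendix B. ∎

### B. Route Construction

The route cannot name any particular slot, because the policy chooses all phases. We work around this in three parts. The two ends of the route confine the second link of each block to a sparse, regular grid of slots. A long sequence of stages then discards the grid slots that are not near prescribed times. The remaining stages must choose a roster from what is left.

**Parameters.** Fix a roster instance. Let $q_0<\dots<q_r=q$ be the first $r+1$ odd primes, so $q\ge2r+3$. Let $z$ be the smallest odd integer exceeding both $10q^4N$ and a sufficiently large constant depending on $\phi$. Constants in $O(\cdot)$ depend only on $\phi$. Set

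$$P=z^{13},\quad R=2pz^{124},\quad g=R^2,\quad \nu=\frac1{Pg},\quad L=\frac{Pg}2,\quad D=\frac LN,\quad h=\frac D{10q^4}.$$

The grid will have spacing $g$. An hour lasts $h$ slots, a day lasts $D$ slots, and the calendar repeats after $L$ slots. These three lengths need not be integers. They satisfy

$$z^{12}g/2\le h\le z^{13}g,\qquad D\le L\le zh. \tag{4}$$

**Sites.** A *site* is a time $\beta D+\eta h$ whose *base* $\beta$ and *hour* $\eta$ form one of the following pairs, for some $d\in\mathbb Z$:

- $(d,0)$, or $(d,2j+1)$ with $0\le j\le r$;
- $(d,2j)$ with $1\le j\le r$ and $d\in\mathcal D_j$;
- $(d+1/q_j,\,2j)$ or $(d+i/q_j,\,2j+2)$, with $0\le j\le r$ and $2\le i<q_j$.

Distinct bases differ by at least $1/q^2$, and hours are less than $q$. Sites are therefore at least $h$ apart. List those in one period as $0=\omega_0<\dots<\omega_m=L$, so $m\le z$, and put $b_i=\lfloor2\omega_i/g\rfloor$.

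**Steps.** We form a list of steps, grouped into $m$ *segments*. For $0\le i<m$, segment $i$ consists of $b_{i+1}-b_i-3$ *short steps*. One *long step* separates consecutive segments. There are $I=P-2m-1$ steps in all.

**Stages.** The stages are listed in order in Table I. The opening stage is stage 0 and has $a=2/R+1/g$. The closing stage has $a=1/R$. All other stages are called *inner*.

**Table I. Stages of the route**

| Stage | Name of $Y_s$ | Rate $y$ | Intake | Weight $M_s$ | Target $\theta_s$ |
|---|---|---|---|---|---|
| opening | | $1/(2p)$ | | $z^{62}R$ | $R$ |
| first guard | | $\nu/10$ | $0$ | $0$ | $0$ |
| cursor | $Z_0$ | $\nu$ | $\nu$ | $z^{18}$ | $0$ |
| for $i=1,\dots,I$: step, | $T_i$ | $2\nu$ | $\nu$ | $z^{18}$ (short), $z^{10}$ (long) | $g/2$ (short), $3g/2$ (long) |
| then cursor | $Z_i$ | $\nu$ | $0$ | $z^{18}$ | $0$ |
| lane | $C_0$ | $q_0/D$ | $q_0/D$ | $z^3$ | $2h$ |
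| for $j=1,\dots,r$: row, | $X_j$ | $1/(10D)$ | $0$ | $1$ | $9D$ |
| then lane | $C_j$ | $q_j/D$ | $q_j/D-1/(10D)$ | $z^3$ | $2h$ |
| spare | $Z^*$ | $\nu$ | $\nu$ | $z^{18}$ | $0$ |
| last guard | | $\nu/10$ | $0$ | $0$ | $0$ |
| closing | $F_2$ | $1/R$ | | $z^{124}R$ | $0$ |

Since $N\sum_jq_j\le m-1$, the inner intakes total at most $(P-2m)\nu+2(m-1)\nu+\nu<1/g$. Hence $a>2/R$ until the closing stage. Inspection of the table now shows that $a$ and $a+y$ never increase, so this is a block route. Its third links have rate at least $1/2$, and all rates are multiples of $1/K$ for $K=10Pg$.

Let $M\ge P^2$ be an integer, to be fixed later. Stage $s$ has $MM_s+1$ blocks. Its *tested link* is the first link of the block in the opening and closing stages, and the second link in the inner stages. Write $\bar w_s$ for the width of the tested link. The deadline is

$$\tau=\Big\lceil M\Big(\sum_sM_s(\bar w_s+\theta_s)+z^5g\Big)\Big\rceil. \tag{5}$$

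### C. From a Roster to a Policy

> **Lemma 6.** If there is a periodic roster, then $\tau_{\min}\le\tau$.

*Proof.* Let $F_1=R\mathbb Z$, $F_2=1+R\mathbb Z$ and $G=2+g\mathbb Z$. Take $A_0=F_1\cup F_2\cup G$ and $Y_0=3+2p\mathbb Z$. For $4\le i\le p$, the $i$-th link of every block uses $i+2p\mathbb Z$. The third link always takes the unassigned slots. The closing stage uses $F_1$ and $F_2$ for its first two links.

Measure time from slot 2 and reduce it modulo $L$. Since $P$ is odd, $G$ falls on $P$ equally spaced points, which we call *marks*. Mark $b$ carries the slots $bg/2+kL$ with $b+k$ even, a progression of spacing $Pg$.

Reserve marks $b_i$ and $b_i+1$ for $0\le i<m$. They provide exactly one slot within $g/2$ of each site. Let $Z_0,\dots,Z_I$ be the progressions at the other marks, in increasing order, and let $T_i=Z_{i-1}\cup Z_i$. Then $J(T_i)$ is $g/2$ for a short step and $3g/2$ for a long one.

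Lane $C_j$ takes one reserved slot at every base in $\mathbb Z/q_j$. A noninteger base has only one site. At an integer base $d$, the lane takes hour $2j$ if row $j$ chose day $d$, hour $2j+2$ if row $j+1$ chose it, and hour $2j+1$ otherwise. The first two cases never occur together. Put $X_j=C_{j-1}\cap C_j$, which has one slot for each day chosen by row $j$. Then $J(C_j)\le2h+g$ and $J(X_j)\le9D+g$.

Let $Z^*$ be the progression at mark 0. Take the guards to be progressions inside $Y_0$ and $Z^*$. In each inner stage put $A_s=A_{s-1}\setminus Y_s$. These sets have the prescribed densities and satisfy (3).

It remains to bound the sum in Lemma 4. There are $O(P)$ inner sets $Y_s$, each of discrepancy at most 2. So the first and third links of an inner block have discrepancy $O(P)$, and its untested links contribute $O(RP)$. The inner weights total $O(z^{31})$.

The set $A_0$ is a union of three progressions, so $J(A_0)\le R+1$ by (2). An opening or closing block thus contributes at most $\bar w_s+\theta_s+O(1)$, where we use the last clause of Lemma 4 for $F_2$.

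The one extra block in each stage contributes $O(Pg)$, for a total of $O(P^2g)=O(Mg)$. Altogether, the sum exceeds $M\sum_sM_s(\bar w_s+\theta_s)$ by at most

$$M\cdot O\big(z^{31}RP+z^{124}R+z^4g\big)=O(Mz^4g)\le Mz^5g.\qquad∎$$

### D. From a Policy to a Roster

Fix a steady state with deadline at most $\tau+M$. For a stage of positive weight, let $\bar w_s+\xi_s$ be the smallest constant $c$ in Lemma 3 over consecutive copies of its tested link. Then $\xi_s$ is at least the jitter of that link. Summing these constants along the route and using (5) gives

$$\sum_sM_s(\xi_s-\theta_s)\le2z^5g. \tag{6}$$

A policy might exceed its target in one stage by beating it in another. Define the *saving* of stage $s$ as $M_s\max\{\theta_s-\xi_s,0\}$. For any group of stages, the sum of their terms in (6) is at most $2z^5g$ plus the savings of the other stages. Since $\xi_s\ge0$, the total savings of each kind are initially bounded as follows.

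| Opening | Short steps | Long steps | Lanes | Rows | Others |
|---|---|---|---|---|---|
| $z^{62}g$ | $z^{31}g$ | $O(z^{11}g)=O(h/z)$ | $O(z^4h)=O(z^{17}g)$ | $O(z^2h)$ | $0$ |

We improve these bounds from the heaviest stages to the lightest.

Let $F_1$ and $F_2$ be the first two sets of the closing stage. Put $F=F_1\cup F_2$ and $G=A_0\setminus F$. Call a slot of an inner set $Y_s$ *stray* if it is not in $G$. By (3), a stray slot outside $A_0$ belongs to every earlier set $Y_{s'}$, and a stray slot in $F$ belongs to every later one. Each stray slot thus lies in a guard, so the stray slots have density at most $\nu/5$.

By Lemma 2, both $Z_{i-1}$ and $Z_i$ lie in $T_i$, and $X_j\subseteq C_{j-1}\cap C_j$. The set $V_i=T_i\setminus Z_{i-1}$ has density $\nu$ and is disjoint from every earlier $Y_s$.

> **Lemma 7.** The opening stage saves $O(g)$. The set $G$ has spacing $g$ and jitter $O(g/z^{31})$.

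*Proof.* See Appendix C. ∎

> **Lemma 8.** The short steps save $O(g)$ in total. After a shift and possibly a reflection of the time axis, every slot of every lane lies within $\rho=O(h/z^5)$ of a site.

*Proof.* See Appendix D. ∎

Shifts and reflections preserve spacing, jitter and inclusions. We may therefore speak of the base and hour of any slot in a lane.

> **Lemma 9.** The bases of the slots in $X_1,\dots,X_r$ form a roster.

*Proof.* The stages other than lanes and rows save $O(h/z)$ in total. So (6) gives

$$\sum_{j=0}^rJ(C_j)\le(2r+2)h+O(h/z)\le qh. \tag{7}$$

Let two consecutive slots of $C_j$ have bases $\beta$ and $\beta'$. Their offsets from $\beta D$ and $\beta'D$ differ by at most $(2r+2)h+2\rho\le qh$. Hence

$$|\beta'-\beta-1/q_j|\le2qh/D<1/q^3.$$

The left side is a fraction with denominator at most $q^3$, so it is zero. If $\beta$ had reduced denominator $q_l$ with $l\ne j$, then $\beta'$ would have denominator $q_lq_j$ and would not be a base. Thus $C_j$ has exactly one slot at each base in $\mathbb Z/q_j$, and no others.

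Its slots at bases $1/q_j$ and $2/q_j$ have hours $2j$ and $2j+2$. Therefore $J(C_j)\ge2h-2\rho$, and the lanes save $O(z^4\rho)=O(h/z)$ in total. From (7) we also get $J(C_j)\le2h+O(h/z)$, so every hour used by $C_j$ lies in $\{2j,2j+1,2j+2\}$.

A slot of $X_j\subseteq C_{j-1}\cap C_j$ must now have an integer base and hour $2j$. Its base is therefore in $\mathcal D_j$. The sets $X_j$ and $X_{j+1}$ use different hours, and both lie in $C_j$, which has one slot per base. So they never use the same day.

It remains to show that $X_j$ uses one day per week. Let $d$ be the first day of the two special weeks in Definition 2. Enumerate the days of $X_j$ in order as $(d_k)$, with $d_0\le d$ and $d_1\ge d+19$. Since $X_j$ has spacing $10D$, this gap gives $J(X_j)\ge9D-2\rho$.

All savings now total $O(h/z)$, so (6) gives $J(X_j)\le9D+O(h/z)$. The integers $d_k-10k$ therefore differ by at most 9. One is at most $d$ and another is at least $d+9$, so all lie in $[d,d+9]$. This is exactly one day in each week. ∎

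*Proof of Theorem 1.* Membership is in Lemma 1. Given $\Psi$, build the roster instance and then the route. If $\Psi$ has a satisfying sequence, Lemmas 5 and 6 give $\tau_{\min}\le\tau$. If $\tau_{\min}\le\tau+M$, Lemmas 1 and 9 give a periodic roster, and Lemma 5 gives a satisfying sequence.

The quantities $K$, $n/M$ and $\tau/M$ are bounded by a fixed power of $z$, and $n\ge M$. Take $M$ to be a sufficiently large power of $z$, depending on $\epsilon$. Then $K\le n^\epsilon$ and $n^{-\epsilon}\tau\le M$. Since $z$ is polynomial in the size of $\Psi$, the reduction takes polynomial time. ∎

## V. Certificates and Scheduling Periods

The scheduler in [1, Sec. V] certifies deadlines through sufficient conditions that can be checked in polynomial time. No refinement of such conditions is likely to be exact, even for one flow.

> **Corollary 1.** Fix $\phi\ge2$. Unless NP = PSPACE, no system of polynomial-size certificates, checkable in polynomial time, characterizes the feasible deadlines of a solitary flow with bottleneck widths. The same holds for the infeasible deadlines.

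*Proof.* Either system would place a PSPACE-hard problem in NP, because PSPACE is closed under complement. ∎

Cyclic policies lose nothing in this model [1, Thm. 1], but the argument for this gives only an exponential bound on their period. We show unconditionally that no polynomial bound exists, even when the rates have a small common denominator.

> **Theorem 2.** Fix $\phi\ge2$ and $\epsilon>0$. There are $c>0$ and arbitrarily long routes with bottleneck widths for which the following hold at the throughput-optimal rate.
> 1. A cyclic policy of period at most $n^\epsilon$ meets a deadline of at most $n^{1+\epsilon}$.
> 2. Every cyclic policy with deadline at most $(1+n^{-\epsilon})\tau_{\min}$ has period at least $2^{n^c}$.

*Proof.* Let $\Psi(u,u')$ state that $u'=u+1\pmod{2^v}$ for $v$-bit numbers. This takes $O(v^2)$ clauses. Apply the reduction of Theorem 1, so that $n$ is polynomial in $v$ and $\tau_{\min}\le\tau$. The frame policy gives the first claim.

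Now take a policy as in the second claim, with period $k$. Its deadline is at most $\tau+M$, so Lemmas 1 and 9 yield a roster. The sets $X_j$ are invariant under a shift of $kPg$ slots, which is $2kN$ days. By Lemma 5, some satisfying sequence is invariant under a shift of $4k$. Hence $2^v$ divides $4k$, and $k\ge2^{v-2}$. ∎

## VI. Conclusion

We showed that for every fixed $\phi\ge2$, deciding whether one flow on a line can meet a deadline is PSPACE-complete, and that optimal schedules can need periods exponential in a power of the route length. Neither many flows nor large numbers are needed for this difficulty.

The results have three limits. The construction needs three links per block, so primary interference ($\phi=1$) remains open. It uses saturated blocks, so it does not address rates bounded away from capacity. Finally, the gap tends to one as $n$ grows. It therefore does not exclude a constant-factor approximation, nor settle the conjecture in [1] that greedy is near-optimal.

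## Appendix

### A. Proof of Lemma 1

All queue sizes are multiples of the reciprocal of the product of the denominators of the widths. Under a policy meeting $\tau$, there are thus finitely many queue vectors, each described by polynomially many bits. Some vector recurs, and repeating the intervening slots in both directions gives a steady state. For a cyclic policy, choose two occurrences that agree modulo its period.

Conversely, run the activations of a steady state from an empty network. Let $S_j(t)$ be the traffic served by link $j$ before slot $t$, and put $S_0(t)=t+1$. Then

$$S_j(t+1)=\min\big\{S_j(t)+w_j\mathbf 1[j\text{ is active at }t],\ S_{j-1}(t)\big\}.$$

Initially $S_j(0)=0\ge-x_j(0)$. Induction on $t$ using (1) gives $S_j(t)\ge t-x_j(t)$ for all $j\ge1$. The backlog $t+1-S_n(t)$ is therefore at most $\tau$.

For membership, guess a path from the initial queue vector to a cycle, checking the backlog at each step and storing only a constant number of vectors. Nondeterministic polynomial space equals PSPACE [11]. ∎

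### B. Proof of Lemma 5

**An array of cells.** Let $u$ have $v$ variables. Take a horizontal strip of square cells with $2v$ tracks, and one column for each clause of each copy $\Psi(u_t,u_{t+1})$. The variables of $u_t$ run through the columns of copies $t-1$ and $t$. They occupy the upper $v$ tracks for even $t$ and the lower $v$ tracks for odd $t$. This alternation between two banks of variables is also used in [7].

Put a Boolean variable on each side of each cell. A cell requires its right variable to equal its left one, unless it is the last cell for that variable of $u_t$. It also requires its bottom variable to be the disjunction of its top variable and the literals of its clause that involve its left variable. The top boundary is false and the bottom boundary is true. This array expresses $\bigwedge_t\Psi(u_t,u_{t+1})$, repeats after two copies, and has a constant number of cell types.

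**A planar formula.** Give each cell its own copies of its side variables, each tied to the neighboring copy by two implications. Two edges of the variable–clause incidence graph then cross each shared side. Write each cell's constraint as a CNF with at most three literals per clause, and draw it inside the cell.

Remove crossings with Lichtenstein's gadget [10]. This is a fixed planar CNF with at most three literals per clause and four distinguished variables on its outer face. An assignment to those four extends to a satisfying assignment exactly when opposite variables agree.

Next, replace each variable having three or more occurrences by a cycle of implications, with one copy per occurrence in planar order. The incidence graph is now plane, with maximum degree three. Every variable has at most two occurrences of each sign.

**Claims.** Let each clause *claim* one of its edges. Let each variable choose a value and claim the edges of its false literals. An assignment is satisfying exactly when the clauses can make their claims so that no edge is claimed twice.

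We may subdivide an edge by vertices that must each claim one of their two edges. They can do so without conflict exactly when the original endpoints do not both claim the edge. Note that the options at any vertex are pairwise disjoint sets of at most two edges.

**Drawing on the weeks.** Join two weeks if they lie in adjacent rows and overlap. This gives a square lattice turned by 45 degrees. Each interior week has two edges in its first five days and two in its last five.

Any fixed plane graph of maximum degree three can be drawn on a sufficiently fine square lattice, with its edges as internally disjoint paths. Any two edges at one of its vertices are consecutive around that vertex. We may therefore require that two edges claimed together are the two edges in the first half of a week. There are finitely many cell types, so one constant scale works for all of them, with the side crossings in fixed, well-separated places.

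Once per period, insert a short buffer between two columns of cells. In it, all horizontal paths run straight, move up two rows, run straight again, and return. A straight path occupies only two rows, so every row has two consecutive unused weeks in the buffer. An unused week has the empty claim as its only option.

**Assigning days.** For each integer $k$, the lattice edges associated with days $5k,\dots,5k+4$ form a vertical path. Divide this path into runs, putting consecutive edges in the same run exactly when their common week claims them together. Assign the days $5k+1,5k+2,5k+3$ to successive runs cyclically.

Represent each nonempty option by the day of its run, and each empty option by the first day of its week. In each row, for the later of two consecutive unused buffer weeks, use the last day instead. These are the allowed days, and they satisfy Definition 2.

Adjacent rows never share a first or last day. The runs that touch either of two adjacent rows are at most three consecutive runs, so they have distinct days. Two options in adjacent rows thus have the same day exactly when they claim a common edge. Distinct options of one week also have distinct days.

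Rosters therefore correspond to conflict-free claims. The instance has polynomial size, and its period of $N$ days covers two copies of $\Psi$. A periodic satisfying sequence extends to periodic claims. Conversely, each variable is read from one week, which gives the statement about shifts. ∎

### C. Proof of Lemma 7

**The closing stage.** Put $e=R/z^{62}$. All savings total $O(z^{62}g)$, so (6) gives $\xi=O(e)$ for the closing stage. In particular, $J(F_1)=O(e)$.

Choose a tested link $j$ that attains $\xi$. Queues $j+1,\dots,j+p$ always hold $R+\xi<2R$ units in total. After a slot of $F_1$, queue $j+1$ holds at least $R$ units until the next slot of $F_2$, so no second slot of $F_1$ occurs before then. Meanwhile, queues $j+2,\dots,j+p$ hold at most $\xi$ units and receive nothing from link $j+1$. Each intervening slot moves at least one of these units forward by one hop, so there are at most $p\xi$ such slots.

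Since $F_1$ and $F_2$ have equal density, they alternate. We can write $F_1=\{f_k\}$ and $F_2=\{f'_k\}$, with $f_k<f'_k<f_{k+1}$ and

$$f_k=f_0+kR+O(e),\qquad f'_k=f_k+O(e). \tag{8}$$

**The opening stage.** The set $A_0$ has spacing $w=(2/R+1/g)^{-1}=R/2-O(1)$. The other stages save $O(z^{31}g)$, so (6) gives

$$J(A_0)\le R+O(R/z^{31}). \tag{9}$$

For a lower bound, let $E=F\setminus A_0$. By (3), $E$ lies in every $Y_s$, so it is a subset of $F_2$ of density at most $\nu/10$. The density of $G$ is at least $1/g$.

Suppose some gap $(f_k,f_{k+1})$ meets $G$ and has $f'_k,f'_{k+1}\notin E$. Then $[f_k,f'_{k+1}]$ contains five slots of $A_0$. Otherwise $G$ is confined to gaps occurring with frequency at most $\nu/5$, and one of them contains at least $5P$ slots of $G$. In both cases, five slots of $A_0$ lie within length $R+O(e)$. Hence

$$J(A_0)\ge4w-R-O(e)=R-O(e),$$

and the opening stage saves $O(z^{62}Re)=O(g)$.

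**The set $E$ is empty.** By the bound just proved, (6) shows that $J(T_i)-g/2$ sums to at most $O(g/z)$ over the short steps. There are $P-3m\ge P/2$ short steps, so at least $P/4$ of them have $J(T_i)\le2g$.

Suppose $t\in E$. Each of these sets $T_i$ contains $t$ and has spacing $L$. It therefore consists of one slot in each interval $U_k=[t+kL-2g,\ t+kL+2g]$. In particular, $|E\cap U_k|\le1$. By (8) and (9), both $F$ and $A_0$ have discrepancy $O(1)$, so

$$|G\cap U_k|=|A_0\cap U_k|-|F\cap U_k|+|E\cap U_k|=O(1).$$

The part of $G$ in $\bigcup_kU_k$ thus has density $O(\nu)$. But it contains all non-stray slots of at least $P/4$ disjoint sets $V_i$, which have density at least $(P/4-1/5)\nu$. This contradiction shows that $F\subseteq A_0$, and hence that $G$ has spacing $g$.

**The jitter of $G$.** An interval with both endpoints in $A_0$, containing $\kappa$ of its slots, has length within $J(A_0)$ of $(\kappa-1)w$. By (9), $J(A_0)/w\le2+O(z^{-31})$. Enumerate $G$ as $(\gamma_k)$ and fix $k<l$.

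Let $f_i$ be the last slot of $F_1$ before $\gamma_k$, and let $f'_{i+d}$ be the first slot of $F_2$ after $\gamma_l$. The interval $[f_i,f'_{i+d}]$ has length $dR+O(e)$ and contains at least $(2d+2)+(l-k+1)$ slots of $A_0$. Hence

$$2d+l-k+2\le2d+dR/g+2+O(z^{-31}).$$

Since $dR=\gamma_l-\gamma_k+O(R)$, we get $\gamma_l-\gamma_k\ge(l-k)g-O(g/z^{31})$. In particular, $\gamma_l-\gamma_k>g/2$.

Next let $f'_i$ be the first slot of $F_2$ after $\gamma_k$, and let $f_{i+d}$ be the last slot of $F_1$ before $\gamma_l$. The interval $[f'_i,f_{i+d}]$ contains at most $2d+(l-k-1)$ slots of $A_0$. Hence

$$2d+l-k-2\ge2d+dR/g-2-O(z^{-31}).$$

This gives $\gamma_l-\gamma_k\le(l-k)g+O(g/z^{31})$, which completes the proof. ∎

### D. Proof of Lemma 8

**Jitter bounds.** Less than half of $T_i$ is stray, so $T_i$ has two consecutive slots in $G$. Their distance is within $J(G)$ of a multiple of $g$, whereas the spacing $L$ of $T_i$ is an odd multiple of $g/2$. Thus $J(T_i)\ge g/2-J(G)$, and the short steps save at most $z^{31}J(G)=O(g)$.

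All savings now total $O(z^4h)$, so (4) and (6) give

$$J(Z_i),\,J(Z^*)=O(g/z),\qquad J(T_i)\le\begin{cases}g/2+O(g/z)&\text{for a short step},\\ O(h/z^6)&\text{for a long step}.\end{cases}$$

**Marks.** Reduce time modulo $L$. Up to an error of $J(G)$, the set $G$ falls on $P$ marks spaced $g/2$ apart on this circle. Each mark carries every $P$-th slot of $G$, a set of density $\nu$. Any two slots of $T_i$ are within $J(T_i)$ of each other on the circle.

The set $Z_i$ has spacing $Pg$ and meets $G$. It therefore consists of one slot within $O(g/z)$ of each slot of $G$ at some mark $\alpha_i$. We call $\alpha_i$ the position of the cursor. All the jitters above are much smaller than $L$, so $Z_{i-1}$ and $Z_i$ each consist of every second slot of $T_i$. Hence $Z_i$ equals either $Z_{i-1}$ or $V_i$.

In a long step, the cursor moves by at most $\Delta=O(h/(z^6g))$ marks, where we take $\Delta\ge1$.

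In a short step, the slots of $V_i\cap G$ lie at $\alpha_{i-1}$ or at its two neighbors. They cannot lie at $\alpha_{i-1}$, since two slots of $T_i$ would then be within $O(g/z)$ of each other in time. They cannot use both neighbors, which are $g$ apart on the circle. So they lie at a single neighbor $\chi_i$, and we say that the step *consumes* $\chi_i$. The cursor either stays where it is or moves to $\chi_i$.

Each $Z_k$, and each $V_i$ of a short step, contains at least four fifths of the slots of $G$ at its mark. Since $V_i$ is disjoint from all earlier sets, a short step can only consume a mark that has never been consumed or occupied by the cursor.

**The cursor travels once around the circle.** Consider a segment of $\ell$ short steps. If the cursor stays at any step other than the first, both its neighbors are then unavailable. That step must be the last of the segment. So the cursor moves in one direction, consumes the marks at distances $1,\dots,\ell-1$ from its start, and ends at a distance between $\ell-2$ and $\ell$.

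Every segment has at least $2h/g-4$ steps, which is much larger than $\Delta$. If two consecutive segments ran in opposite directions, the second would go back over marks consumed by the first. All segments therefore run in the same direction.

Shift time, and reflect it if necessary, so that $\alpha_0=0$ and this direction is forward. By induction, segment $i$ starts within $O(m\Delta)$ marks of $b_i$ and ends within $O(m\Delta)$ marks of $b_{i+1}$. Consequently, the final position $\alpha_I$ and every unconsumed mark lie within $O(m\Delta g)=O(h/z^5)$ of a site.

**Consumed marks are unavailable.** Let $\chi_i\ne\alpha_I$ be a consumed mark. Suppose $V_i$ contained a stray slot. Since $V_i\subseteq A_0$, this slot would be in $F$, and so it would belong to both $Z_i$ and $Z_I$. This would force $Z_i=V_i$ and $\chi_i=\alpha_i=\alpha_I$, a contradiction.

Hence $V_i\subseteq G$, and by density $V_i$ contains every slot of $G$ at $\chi_i$. None of these slots is in $Z_I$, so none appears in any later set $Y_s$.

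It follows that every non-stray slot of a lane, or of $Z^*$, lies within $O(h/z^5)$ of a site. A stray slot of a lane belongs to $Z_I$ or to $Z^*$. On the circle, the slots of $Z_I$ are within $O(g/z)$ of $\alpha_I$, and the slots of $Z^*$ are within $O(g/z)$ of a non-stray slot of $Z^*$. The same bound therefore holds for stray slots. ∎
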